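# On the equilibrium actually selected by hybrid steepest descent in linearly coupled games

Claude

*Autonomous unpublished manuscript*

***Abstract*— An equilibrium that is optimal for a given selection function can be sought by alternating a preconditioned equilibrium-seeking step with a vanishing gradient step. We determine what this scheme computes in monotone, linearly coupled potential games with compact strategy sets and a smooth selection function of the strategies. The iterates track an obliquely projected dynamical system on the equilibrium set. They approach the optimum for every convex selection function if and only if this set splits along the eigenspaces of the preconditioner. The condition fails for almost all admissible step sizes unless the equilibrium set is a Cartesian product over the agents, which disproves a theorem of Benenati, Ananduta and Grammatico. For $\mu$-strongly convex selection functions with $L$-Lipschitz gradient and preconditioners with condition number at most $\kappa$, we find a sharp threshold. If $(\sqrt\kappa-1)(\sqrt{L/\mu}-1)\le2$, the iterates approach the solutions of a distorted variational inequality. Otherwise, every projected dynamical system with a $C^2$ field on a compact convex set arises from some game, and the iterates can circulate forever among the worst equilibria. Moving the gradient into the agents' proximal step restores optimality in the convex case for all admissible step sizes.**

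## I. Introduction

In a generalized game, several agents minimize interdependent costs subject to constraints that they share. Games with linearly coupled costs, which include aggregative games with an affine price, model the allocation of network capacity and electric power [1], [2]. When such a game is monotone, its variational generalized Nash equilibria (v-GNEs) form a convex set, and preconditioned operator splitting finds one of them using local computations and a coordinator [2].

These methods do not specify which equilibrium they return. Benenati, Ananduta and Grammatico [1] therefore asked for a v-GNE that minimizes a convex selection function. They follow each step of the preconditioned proximal point (PPP) method of [2] by a vanishing gradient step, as in the hybrid steepest descent method (HSDM) [3]–[5]. The approach was carried over to general monotone games in [6]. Unlike Tikhonov regularization [7], [8], it leaves the equilibrium solver untouched.

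However, the theory of the HSDM uses one inner product for both steps. A preconditioned solver is nonexpansive in the norm of its preconditioner, whereas the agents evaluate the Euclidean gradient. Two instances of such a mismatch are classical. A scaled gradient step followed by a projection in another metric need not be a descent step [9], and distributed gradient methods on unbalanced graphs must be corrected to avoid minimizing a reweighted objective [10]. We know of no analysis for a general solver. The question that motivated [1], namely which equilibrium is computed, has thus remained open for the algorithm proposed there.

We answer it for the class of games in [1] and smooth selection functions of the strategies. First, we identify the limit dynamics of bounded HSDM sequences, for every continuous attracting operator with a compact fixed-point set and any inner product (Theorem 1). No error bound on the operator or monotonicity of the steering field is needed. Next, we characterize the games and step sizes for which the selection is always optimal (Theorem 2). Optimality turns out to be exceptional, so [1, Thm. 1] is false. For strongly convex selection functions, we then locate the exact boundary between biased convergence and arbitrary dynamics (Theorem 3). Finally, we give a corrected algorithm, which also handles nonconvex semialgebraic problems (Theorem 4).

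Our notion of tracking comes from stochastic approximation [11], [12]. Related limit dynamics are known for exact projections [11], for smooth manifolds of fixed points [13], and for distributed projection schemes [14]. The inequality that defines our threshold is known in matrix analysis as the condition for the symmetrized product of two positive definite matrices to be positive semidefinite [15], [16]. What is new is its role as the exact boundary for the nonlinear algorithm. The realization of arbitrary dynamics is in the spirit of [17].

*Notation:* For a symmetric $W\succ0$, let $\langle x,y\rangle_W=\langle x,Wy\rangle$, with norm $\|\cdot\|_W$, and let $\operatorname{cond}(W)$ be the ratio of its extreme eigenvalues. For a compact convex set $K$, $\mathrm N_K$ is the Euclidean normal cone, $\operatorname{proj}_K$ the Euclidean projection, and $\operatorname{proj}^W_K$ the projection in $\|\cdot\|_W$.

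*Projected dynamics:* For a Lipschitz field $H$, we denote by $\mathrm{PDS}(K,W,H)$ the system
$$\dot z\in-H(z)-W^{-1}\mathrm N_K(z).$$
From each $z\in K$ it has a unique absolutely continuous solution $\Phi_t(z)$, $t\ge0$, which is continuous in $(t,z)$ [18, Ch. III]. Solutions are characterized by
$$\langle\dot z+H(z),y-z\rangle_W\ge0\quad\text{for all }y\in K\text{ and almost all }t.\tag{1}$$
Taking $y=z(t\pm h)$ and letting $h\downarrow 0$ gives
$$\langle H(z),\dot z\rangle_W=-\|\dot z\|_W^2,\qquad\text{hence}\qquad\|\dot z\|_W\le\|H(z)\|_W.\tag{2}$$
A compact set $\mathcal A$ *attracts* $U\subseteq K$ if $\sup_{z\in U}\operatorname{dist}(\Phi_t(z),\mathcal A)\to0$ as $t\to\infty$.

## II. Equilibrium selection in linearly coupled games

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ to minimize
$$J_i(x_i,x_{-i})=\ell_i(x_i)+\Big\langle\sum_{j\ne i}C_{ij}x_j,\,x_i\Big\rangle,$$
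subject to the shared constraint $Ax=\sum_jA_jx_j\le b$. Let $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^n$, and let $C$ be the matrix with blocks $C_{ij}$ and zero diagonal blocks. The game is aggregative when all the $C_{ij}$ coincide.

**Assumption 1.** *Each $\ell_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i$ is compact and convex, and $Ax<b$ for some $x\in\mathcal X$. Moreover, $C=C^\top$ and the potential $P(x)=\sum_i\ell_i(x_i)+\frac12\langle Cx,x\rangle$ is convex.*

Convexity of $P$ is monotonicity of the game mapping $\partial P$, so this is the setting of [1, Assumptions 1–3]. The set $X^\star$ of v-GNEs is the set of minimizers of $P$ over $\{x\in\mathcal X\mid Ax\le b\}$. Let $\Lambda^\star$ be the corresponding set of multipliers. The selection problem is
$$\min\ \phi(x)\quad\text{s.t.}\quad x\in X^\star.\tag{3}$$

**Assumption 2.** *The function $\phi:\mathbb R^n\to\mathbb R$ has a Lipschitz continuous gradient.*

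**Assumption 3.** *The step sizes are* admissible*: $\rho_i>\sum_{j\ne i}\|C_{ij}\|+\|A_i\|$ for all $i$, $\tau>0$, and $\tau\sum_i\|A_i\|<1$. The weights $\beta_k\ge0$ satisfy $\beta_k\to0$ and $\sum_k\beta_k=\infty$.*

The PPP operator $\mathcal T_{\rm PPP}$ maps $\omega=(x,\lambda)$ to $(\mathring x,\mathring\lambda)$, where
$$\begin{aligned}\mathring x_i&=\operatorname*{argmin}_{y\in\mathcal X_i}\ J_i(y,x_{-i})+\langle\lambda,A_iy\rangle+\tfrac{\rho_i}2\|y-x_i\|^2,\\ \mathring\lambda&=\operatorname{proj}_{\ge0}\big(\lambda+\tau(A(2\mathring x-x)-b)\big).\end{aligned}\tag{4}$$
Its preconditioner $\Gamma$ and the primal block $M$ are
$$\Gamma=\begin{bmatrix}M&-A^\top\\-A&\tau^{-1}I\end{bmatrix},\qquad M=\operatorname{diag}(\rho_iI_{n_i})-C.$$
The selection algorithm of [1] is
$$(\mathring x^k,\mathring\lambda^k)=\mathcal T_{\rm PPP}(x^k,\lambda^k),\qquad x^{k+1}=\mathring x^k-\beta_k\nabla\phi(\mathring x^k),\qquad\lambda^{k+1}=\mathring\lambda^k.\tag{5}$$
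A *run* is a sequence generated from some initial point.

**Remark 1.** *Theorem 1 of [1] asserts that, for convex $\phi$ and square-summable weights, every run of (5) approaches the solutions of (3). Its proof applies [4, Thm. 3] in the norm $\|\cdot\|_\Gamma$. In that norm the gradient is $\Gamma^{-1}(\nabla\phi,0)$, which is not the direction used in (5).*

**Remark 2.** *We follow the operator form [1, Eqs. (14), (16)], which is the one analyzed there. The expanded dual update [1, Eq. (10)] omits the extrapolation in (4). Our explicit counterexamples have no shared constraint (formally, $A=0$ and $b>0$), so they apply to both versions.*

## III. Asymptotic behaviour of the selection algorithm

### A. Limit dynamics

We measure time by $t_k=\sum_{j<k}\beta_j$.

**Definition 1.** *A sequence $(x^k)$* tracks *$\mathrm{PDS}(K,W,H)$ if there are points $p^k\in K$ such that, for every $S>0$,*
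$$\lim_{k\to\infty}\ \sup\big\{\|x^l-\Phi_{t_l-t_k}(p^k)\|\ \big|\ l\ge k,\ t_l-t_k\le S\big\}=0.$$

In particular, $x^k-p^k\to0$. Our first result is not specific to games.

**Theorem 1.** *Let $\Gamma\succ0$ be any symmetric matrix. Let $\mathcal T$ be a continuous map whose fixed-point set $Z$ is nonempty and compact, with*
$$\|\mathcal T\omega-z\|_\Gamma<\|\omega-z\|_\Gamma\quad\text{for all }z\in Z,\ \omega\notin Z.$$
*Let $G$ be Lipschitz continuous, and let the weights satisfy Assumption 3. Then every bounded run of*
$$\omega^{k+1}=\mathcal T\omega^k-\beta_kG(\mathcal T\omega^k)\tag{6}$$
*tracks $\mathrm{PDS}(Z,\Gamma,G)$. If $\mathcal T$ is nonexpansive in $\|\cdot\|_\Gamma$ and $G$ is bounded on its range, then all runs are bounded.*

The set $Z$ is convex because $\mathcal T$ is quasi-nonexpansive [19, Ch. 4]. Asymptotically, the solver therefore matters only through its fixed points and its metric. In the game, the multipliers drop out.

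**Corollary 1.** *Under Assumptions 1–3, the strategies $(x^k)$ of every run of (5) track*
$$\dot x\in-\nabla\phi(x)-M^{-1}\mathrm N_{X^\star}(x).\tag{7}$$

The reaction of the solver lies in $M^{-1}\mathrm N_{X^\star}$ instead of $\mathrm N_{X^\star}$, so $\phi$ may increase along (7). The rest points of (7) form the set
$$X^\circ=\{x\in X^\star\mid\langle M\nabla\phi(x),y-x\rangle\ge0\ \ \forall y\in X^\star\}.$$

### B. Characterization of optimal selection

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $E_1,\dots,E_q$ be the orthogonal projections onto the eigenspaces of $M$. The following are equivalent:*

*(i) For every convex $\phi$ satisfying Assumption 2, every run of (5) approaches the solution set of (3).*

*(ii) The same holds for the functions $\phi(x)=\frac12\|x-a\|^2$, $a\in\mathbb R^n$.*

*(iii) $X^\star=E_1X^\star+\dots+E_qX^\star$.*

*If $X^\star$ is not a Cartesian product $X_1^\star\times\dots\times X_N^\star$ with $X_i^\star\subseteq\mathcal X_i$, then the vectors $(\rho_1,\dots,\rho_N)$ for which these conditions hold lie in a proper affine subspace of $\mathbb R^N$. For all other admissible step sizes, there is an $a$ for which every run converges to a non-optimal equilibrium.*

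If $X^\star$ is a Cartesian product, the agents can combine their equilibrium strategies freely. The failure is thus generic in every game whose agents must coordinate on an equilibrium.

### C. A sharp threshold

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0<\mu\le L$. For $\kappa\ge1$, set
$$s=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The inequality $Ls^2\le\mu$ is equivalent to $(\sqrt\kappa-1)(\sqrt{L/\mu}-1)\le2$.

**Theorem 3.** *(i) Suppose that $Ls^2\le\mu$. If Assumptions 1 and 3 hold, $\operatorname{cond}(M)\le\kappa$ and $\phi\in\mathcal F_{\mu,L}$, then every run of (5) satisfies $\operatorname{dist}(x^k,X^\circ)\to0$. If $Ls^2<\mu$, then $X^\circ$ is a single point $x^\circ$, and the solution $x^\star$ of (3) satisfies*
$$\|x^\circ-x^\star\|\le\frac{2s}{\mu-Ls^2}\,\|\nabla\phi(x^\star)\|.\tag{8}$$
*The factor in (8) cannot be decreased.*

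*(ii) Suppose that $Ls^2>\mu$. Let $K\subset\mathbb R^q$ be nonempty, compact and convex, and let $f:\mathbb R^q\to\mathbb R^q$ be of class $C^2$. Then there are a two-agent aggregative game without shared constraints satisfying Assumption 1, admissible step sizes with $\operatorname{cond}(M)\le\kappa$, and $\phi\in\mathcal F_{\mu,L}$, such that a linear isometry identifies $X^\star$ with $K$ and (7) with*
$$\dot z\in c\,f(z)-\mathrm N_K(z)$$
*for some $c>0$. If $f$ is affine, then $\phi$ is quadratic.*

Above the threshold, strong convexity thus places no restriction on the limit dynamics. The next result exhibits this on actual runs.

**Corollary 2.** *Let $Ls^2>\mu$ and let $h\ge1$ be an integer. There are a game and step sizes as in Theorem 3(ii), a quadratic $\phi\in\mathcal F_{\mu,L}$, and $\bar\beta>0$ with the following properties. The* maximizers *of $\phi$ over $X^\star$ form an $h$-dimensional torus $\mathcal A$. Every run that starts sufficiently close to $\mathcal A$, with weights satisfying Assumption 3 and $\sup_k\beta_k\le\bar\beta$, has exactly $\mathcal A$ as its set of cluster points.*

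For any prescribed weights, the same behaviour occurs after multiplying $\phi$ by a small constant, which preserves $L/\mu$.

**Remark 3.** *The proofs of the equivalences in Theorem 2, and of the convergence and the bound in Theorem 3(i), use only the limit dynamics. They hold for the bounded runs of (6) with $G=\nabla\phi$ and any operator covered by Theorem 1, with $(\Gamma,Z)$ in place of $(M,X^\star)$.*

### D. Corrected selection algorithm

The steering field should be $\Gamma^{-1}(\nabla\phi,0)$. No inversion of $\Gamma$ is needed if the gradient enters the agents' problems as a price, which is the usual forward–backward device.

---

**Algorithm 1** Corrected v-GNE selection

**Initialization.** Choose $x^0\in\mathcal X$ and $\lambda^0\ge0$.

**Iteration $k$.**

1) The aggregator sends $x^k$, $\lambda^k$ and $\nabla_{x_i}\phi(x^k)$ to each agent $i$.

2) Each agent returns
$$x_i^{k+1}=\operatorname*{argmin}_{y\in\mathcal X_i}\ J_i(y,x^k_{-i})+\langle A_i^\top\lambda^k+\beta_k\nabla_{x_i}\phi(x^k),y\rangle+\tfrac{\rho_i}2\|y-x_i^k\|^2.$$

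3) The aggregator sets $\lambda^{k+1}=\operatorname{proj}_{\ge0}\big(\lambda^k+\tau(A(2x^{k+1}-x^k)-b)\big)$.

---

We call $x\in X^\star$ *stationary* for (3) if $-\nabla\phi(x)\in\mathrm N_{X^\star}(x)$. The values of $\phi$ at such points are the *stationary values*.

**Theorem 4.** *Let Assumptions 1–3 hold, and suppose that the set of stationary values has empty interior. Then, along every run of Algorithm 1, $\phi(x^k)$ converges and every cluster point of $(x^k)$ is a stationary v-GNE. In particular, if $\phi$ is convex, then $(x^k)$ approaches the solution set of (3).*

The convex case with square-summable weights also follows from [4], applied in the correct metric. The hypothesis on stationary values holds as well for nonconvex $\phi$, provided that $\phi$, $\ell_i$ and $\mathcal X_i$ are semialgebraic [20]. Nonconvex selection is treated in [8] by a double-loop method, with complexity bounds, under weak sharpness. Theorem 4 concerns a single loop and needs no such condition, but gives no rate.

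## IV. Illustrative example

Consider two agents with $\mathcal X_1=\mathcal X_2=[0,1]$, no shared constraint, and
$$J_1=\tfrac12x_1^2-x_1+2x_1x_2,\qquad J_2=2x_2^2-2x_2+2x_1x_2.$$
Up to a constant, $P=\frac12(x_1+2x_2-1)^2$. Hence
$$X^\star=\{(0,\tfrac12)+zd\mid0\le z\le\tfrac12\},\qquad d=(2,-1).$$
Let $\phi(x)=2x_1+3x_2$, which equals $\frac32+z$ on $X^\star$. The best equilibrium is $(0,\frac12)$ and the worst is $(1,0)$.

Take the equal admissible step sizes $\rho_1=\rho_2=3$. Then $Md=(8,-7)$, and (7) reads
$$\dot z=-\frac{\langle\nabla\phi,Md\rangle}{\langle d,Md\rangle}=\frac5{23}\qquad\text{until }z=\tfrac12.$$
By Corollary 1 and Lemma 2(ii) in the Appendix, every run of (5) converges to the worst equilibrium. Every run of Algorithm 1 converges to the best one.

The mechanism can be checked by hand. With $e=x_1+2x_2-1$, and as long as no bound is active, (4) gives $\mathring x=(x_1-e/4,\ x_2-2e/7)$. This step preserves $8x_1-7x_2$, while the gradient step increases that quantity by $5\beta_k$.

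For general step sizes, $Md=(2(\rho_1+1),-(\rho_2+4))$. By Theorem 2, (5) is correct for all convex $\phi$ exactly when $\rho_1=\rho_2+3$. No common step size has this property.

## V. Conclusion

Hybrid steepest descent around a preconditioned solver follows an obliquely projected flow on the equilibrium set. In linearly coupled games, this flow is guaranteed to select the optimum only under a splitting condition that is typically violated. For strongly convex selection functions, its long-run behaviour is biased but predictable up to an explicit threshold, and arbitrary beyond it. Charging the selection gradient as a price removes the problem. Our results are asymptotic and assume a fixed metric, so adaptive preconditioners and asynchronous updates remain to be studied.

## Appendix

### A. Auxiliary lemmas

**Lemma 1.** *Under Assumptions 1 and 3, $\Gamma\succ0$ and $\mathcal T_{\rm PPP}$ is firmly nonexpansive in $\|\cdot\|_\Gamma$. Its fixed-point set is the nonempty compact set $Z=X^\star\times\Lambda^\star$. Moreover,*
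$$\langle\lambda-\lambda',A(x-x')\rangle=0\quad\text{for all }x,x'\in X^\star,\ \lambda,\lambda'\in\Lambda^\star.\tag{9}$$

*Proof.* Block diagonal dominance gives $\Gamma\succ0$. The operator
$$\mathcal T_{\rm e}(x,\lambda)=\big(\partial P(x)+\mathrm N_{\mathcal X}(x)+A^\top\lambda,\ \ \mathrm N_{\ge0}(\lambda)+b-Ax\big)$$
is maximally monotone, and the optimality conditions of (4) read $\Gamma(\omega-\mathring\omega)\in\mathcal T_{\rm e}(\mathring\omega)$. Hence $\mathcal T_{\rm PPP}$ is the resolvent of $\Gamma^{-1}\mathcal T_{\rm e}$, which is firmly nonexpansive in $\|\cdot\|_\Gamma$ [19, Ch. 23].

Its fixed points are the saddle points of $P(x)+\langle\lambda,Ax-b\rangle$ over $x\in\mathcal X$, $\lambda\ge0$. These form the product $X^\star\times\Lambda^\star$, which is nonempty and compact by Slater's condition. Finally, $\langle\lambda,Ax-b\rangle=0$ on this whole product, which gives (9). ∎

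The next lemma collects standard consequences of tracking; see [12].

**Lemma 2.** *Let $(x^k)$ track $\mathrm{PDS}(K,W,H)$, with points $p^k$.*

*(i) If $x$ is a cluster point, then so is $\Phi_t(x)$ for every $t\ge0$.*

*(ii) If $\mathcal A$ attracts $U$, and $p^{k_j}\in U$ along increasing indices for which $t_{k_{j+1}}-t_{k_j}$ is bounded, then $\operatorname{dist}(x^k,\mathcal A)\to0$. In particular, this holds if $\mathcal A$ attracts $K$.*

*(iii) If $H=W^{-1}\nabla\phi$ and the stationary values of $\phi$ on $K$ have empty interior, then $\phi(x^k)$ converges and all cluster points are stationary.*

*Proof.* (i) Let $x^{k_j}\to x$. Since $\beta_k\to0$ and $t_k\to\infty$, there are $l_j\ge k_j$ with $t_{l_j}-t_{k_j}\to t$. Then $x^{l_j}\to\Phi_t(x)$.

(ii) Let $\Delta$ bound the gaps. Given $\epsilon>0$, choose $S>0$ such that $\Phi_t(U)$ is within $\epsilon$ of $\mathcal A$ for $t\ge S$. For each large $l$ there is a $j$ with $S\le t_l-t_{k_j}\le S+\Delta$, and $j\to\infty$ as $l\to\infty$. Thus $\limsup_l\operatorname{dist}(x^l,\mathcal A)\le\epsilon$.

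(iii) By (2), $\frac{d}{dt}\phi(z)=-\|\dot z\|_W^2$. So $\phi$ is nonincreasing along solutions, and $\phi(\Phi_1(z))<\phi(z)$ unless $z$ is stationary.

Let $c>\liminf_k\phi(x^k)$ be a non-stationary value, and set $K_c=\{z\in K\mid\phi(z)\le c\}$. By compactness, $\max_{K_c}\phi\circ\Phi_1<c$. Suppose that $k$ is large and $p^k\in K_c$. By tracking, the first $l$ with $t_l-t_k\ge1$ again has $p^l\in K_c$, and $\phi(x^j)\le c+o(1)$ for $k\le j\le l$. Since $p^k\in K_c$ infinitely often, induction gives $\limsup_k\phi(x^k)\le c$.

Such values $c$ come arbitrarily close to the lower limit, so $\phi(x^k)$ converges. By (i), every cluster point $x$ then satisfies $\phi(\Phi_1(x))=\phi(x)$ and is stationary. ∎

### B. Proof of Theorem 1

All norms, inner products and projections in this proof are those of $\Gamma$. Write $\Pi$ for the projection onto $Z$, and set
$$\delta(\omega)=\|\omega-\Pi\omega\|,\qquad\delta_k=\delta(\omega^k),\qquad y^k=\mathcal T\omega^k.$$
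We have $\delta(\mathcal T\omega)\le\|\mathcal T\omega-\Pi\omega\|\le\delta(\omega)$, with strict inequality off $Z$. Under either hypothesis of the theorem (a bounded run, or $G$ bounded on the range of $\mathcal T$), there is a $g$ that bounds $\|G\|$ on $Z$ and on $(y^k)$.

*Step 1: $\delta_k\to0$.* We claim that for each $r>0$ there is $\eta>0$ such that
$$\delta_k\ge r\ \Longrightarrow\ \delta(y^k)\le\delta_k-\eta.$$
For a bounded run, this follows from continuity and compactness.

If $\mathcal T$ is nonexpansive, let $\eta$ be the positive minimum of $r-\delta(\mathcal T\omega)$ on the compact set $\{\delta=r\}$. Given $\omega$ with $\delta(\omega)\ge r$, let $\omega'$ be the point of the segment $[\Pi\omega,\omega]$ with $\delta(\omega')=r$. Then
$$\delta(\mathcal T\omega)\le\|\omega-\omega'\|+\delta(\mathcal T\omega')\le\delta(\omega)-\eta.$$
In this case $\eta$ does not depend on the run.

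Suppose that $g\beta_k\le\min\{r,\eta/2\}$ for $k\ge k_0$. For these $k$, we have $\delta_{k+1}\le\delta_k-\eta/2$ if $\delta_k\ge r$, and $\delta_{k+1}\le2r$ otherwise. Hence $\delta_k\le2r$ for all large $k$, and for all $k\ge k_0$ if $\delta_{k_0}\le2r$. This proves $\delta_k\to0$, and with it the boundedness claim.

*Step 2: comparison with the flow.* Fix $k$ such that $\beta_l\le1$ for $l\ge k$. Let
$$z(t)=\Phi_{t-t_k}(\Pi\omega^k),\qquad z_l=z(t_l),\qquad e_l=\|\omega^l-z_l\|.$$
By (2), $\|\dot z\|\le g$. Since $z_l\in Z$, the number $a=\|y^l-z_l\|$ satisfies $a\le e_l$. Furthermore,
$$\omega^{l+1}-z_{l+1}=y^l-z_l+v,\qquad v=-\int_{t_l}^{t_{l+1}}\big(G(y^l)+\dot z(t)\big)\,dt,\qquad\|v\|\le2g\beta_l.$$
Let $L_G$ be a Lipschitz constant of $G$. For $t\in[t_l,t_{l+1}]$,
$$-\langle G(y^l)-G(z(t)),y^l-z_l\rangle\le L_G(a+g\beta_l)a.$$
The vectors $y^l-z_l$ and $\Pi y^l-z(t)$ differ by at most $\delta_l+g\beta_l$. Therefore (1), tested at $\Pi y^l$, gives for almost all such $t$
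$$-\langle G(z(t))+\dot z(t),y^l-z_l\rangle\le2g(\delta_l+g\beta_l).$$
Adding and integrating these inequalities bounds $\langle v,y^l-z_l\rangle$. Expanding $\|y^l-z_l+v\|^2$ then yields
$$e_{l+1}^2\le(1+3L_G\beta_l)e_l^2+c_0\beta_l(\delta_l+\beta_l),\qquad c_0=4g+(8+L_G)g^2.$$
Since $e_k=\delta_k$, the discrete Gronwall inequality shows that, whenever $t_l-t_k\le S$,
$$e_l^2\le\exp(3L_GS)\Big(\delta_k^2+c_0S\sup_{j\ge k}(\delta_j+\beta_j)\Big).\tag{10}$$
By Step 1, the right-hand side vanishes as $k\to\infty$. ∎

### C. Proof of Corollary 1

By Lemma 1, Theorem 1 applies to $\mathcal T_{\rm PPP}$ and $G=(\nabla\phi,0)$. This field is bounded on the range of $\mathcal T_{\rm PPP}$ because $\mathcal X$ is compact.

Let $(x(t),\lambda(t))$ solve $\mathrm{PDS}(Z,\Gamma,G)$, and let $[\Gamma G]_x$ denote the primal block of $\Gamma G$. Test (1) at $(y,\lambda(t))$ with $y\in X^\star$. By (9), $\langle A^\top\dot\lambda,y-x\rangle=0$, so
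$$\langle M\dot x+[\Gamma G]_x,\ y-x\rangle\ge0\quad\text{for all }y\in X^\star.\tag{11}$$
Here $[\Gamma G]_x=M\nabla\phi(x)$. Hence $x(\cdot)$ solves (7). ∎

### D. Proof of Theorem 2

The implication (i)⇒(ii) is trivial.

*(ii)⇒(iii).* For $\phi=\frac12\|x-a\|^2$, (1) shows that two solutions of (7) satisfy
$$\tfrac{d}{dt}\|x-x'\|_M^2\le-2\|x-x'\|_M^2.$$
The rest point is $\operatorname{proj}^M_{X^\star}(a)$, so every run converges to it by Lemma 2(ii). Thus (ii) says that $\operatorname{proj}^M_{X^\star}$ coincides with $\Pi:=\operatorname{proj}_{X^\star}$.

For any $W\succ0$, the Lipschitz map $W\operatorname{proj}^W_{X^\star}$ is the gradient of
$$a\mapsto\max_{x\in X^\star}\ \langle a,x\rangle_W-\tfrac12\|x\|_W^2.$$
Its Jacobian is therefore symmetric almost everywhere. Taking $W=I$ and $W=M$, both $D\Pi$ and $M\,D\Pi$ are symmetric, so
$$M\,D\Pi=D\Pi\,M\quad\text{almost everywhere.}\tag{12}$$
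Hence $D\Pi$ commutes with each $E_j$, and $E_j\,D\Pi\,(I-E_j)=0$ almost everywhere. Since $\Pi$ is Lipschitz, it follows that $E_j\Pi(a)$ depends only on $E_ja$.

Now take $y_1,\dots,y_q\in X^\star$ and $a=\sum_jE_jy_j$. Then $E_j\Pi(a)=E_j\Pi(y_j)=E_ja$ for all $j$. Thus $a=\Pi(a)\in X^\star$, which proves (iii).

*(iii)⇒(i).* Under (iii), $\mathrm N_{X^\star}(x)$ is a direct sum of cones, one in each eigenspace of $M$. Hence $M^{-1}\mathrm N_{X^\star}=\mathrm N_{X^\star}$, and (7) is $\mathrm{PDS}(X^\star,I,\nabla\phi)$. The only stationary value of a convex $\phi$ is its minimum, so Lemma 2(iii) gives (i).

*Genericity.* The map $\Pi$ does not depend on the step sizes, and (12) is an affine condition on $(\rho_1,\dots,\rho_N)$. Suppose that it holds on all of $\mathbb R^N$. Taking differences, $D\Pi$ commutes almost everywhere with the coordinate projection of each agent. The argument following (12), applied to these projections, shows that $X^\star$ is a Cartesian product over the agents.

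If $X^\star$ is not such a product, the solutions of (12) therefore lie in a proper affine subspace. Outside it, $\operatorname{proj}^M_{X^\star}(a)\ne\Pi(a)$ for some $a$. ∎

### E. Proof of Theorem 3

Set $c_\pm=(L\pm\mu)/2$, and define $\theta\in[0,\pi/2)$ by $\tan(\theta/2)=s$. Then
$$\cos\theta=\frac{2\sqrt\kappa}{\kappa+1}=\frac{1-s^2}{1+s^2},\qquad\sin\theta=\frac{2s}{1+s^2},\qquad\sigma:=c_+\cos\theta-c_-=\frac{\mu-Ls^2}{1+s^2}.$$

*Step 1: a monotonicity estimate.* Scaling $M$ changes neither (7) nor $X^\circ$, so assume that its spectrum lies in $[1,\kappa]$. From $(M-I)(\kappa I-M)\succeq0$ we obtain the Kantorovich inequality
$$(\kappa+1)\langle d,Md\rangle\ge\kappa\|d\|^2+\|Md\|^2\ge2\sqrt\kappa\,\|d\|\|Md\|.\tag{13}$$
Thus the angle between $d$ and $Md$ is at most $\theta$.

For $\phi\in\mathcal F_{\mu,L}$, the map $\nabla\phi-c_+\mathrm{Id}$ is $c_-$-Lipschitz. With $d=x-x'$, we can therefore write $\nabla\phi(x)-\nabla\phi(x')=c_+d+e$, where $\|e\|\le c_-\|d\|$. This gives
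$$\langle\nabla\phi(x)-\nabla\phi(x'),Md\rangle\ge\sigma\|d\|\|Md\|.\tag{14}$$
The set $X^\circ$ is nonempty and compact, being the solution set of a continuous variational inequality on a compact convex set.

*Step 2: the case $\sigma>0$.* By (1) and (14), two solutions of (7) satisfy
$$\tfrac{d}{dt}\|x-x'\|_M^2\le-2\sigma\|x-x'\|_M^2.$$
So $X^\circ=\{x^\circ\}$ attracts $X^\star$, and Lemma 2(ii) gives $x^k\to x^\circ$.

Let $d=x^\circ-x^\star$, and suppose that $d\ne0$. The variational inequalities of the two points give $\langle\nabla\phi(x^\circ),Md\rangle\le0$ and $\langle\nabla\phi(x^\star),d\rangle\ge0$. The vector $Md$ is a positive multiple of $d$ plus an orthogonal vector of norm at most $\|Md\|\sin\theta$. Hence, by (14),
$$\sigma\|d\|\|Md\|\le-\langle\nabla\phi(x^\star),Md\rangle\le\|\nabla\phi(x^\star)\|\,\|Md\|\sin\theta,$$
which is (8).

*Step 3: the case $\sigma=0$.* The flow is now nonexpansive in $\|\cdot\|_M$. Fix $x^\circ\in X^\circ$, and let $\Omega$ be the limit set of a solution of (7). This set is nonempty, compact and forward invariant, and $\|x-x^\circ\|_M$ is constant on it. Differentiating this constant along solutions and using (1), we find that (14) is an equality for $x\in\Omega$ and $x'=x^\circ$.

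Equality in (13) and in the Cauchy–Schwarz inequality forces $\|Md\|=\sqrt\kappa\|d\|$ and $e=-c_-Md/\sqrt\kappa$. Consequently,
$$M\nabla\phi(x)=M\nabla\phi(x^\circ)+\Big(c_+M-\frac{c_-}{\sqrt\kappa}M^2\Big)(x-x^\circ)\qquad\text{for }x\in\Omega.$$
The matrix on the right is symmetric, so $M\nabla\phi$ agrees on $\Omega$ with the gradient of a quadratic function $\psi$. By (2), $\frac{d}{dt}\psi(x)=-\|\dot x\|_M^2$ along solutions in $\Omega$. A minimizer of $\psi$ over $\Omega$ is therefore a rest point, and $\Omega$ meets $X^\circ$.

The $M$-distance from a solution to $X^\circ$ is nonincreasing, so it tends to zero. By Dini's theorem, this convergence is uniform on $X^\star$, and Lemma 2(ii) applies.

*Step 4: a family of games.* Let $1<\kappa'<\kappa$, with corresponding quantities $s'$ and $\theta'$. Define
$$D=\operatorname{diag}(1,\kappa'),\qquad u=\frac{(\sqrt{\kappa'},1)}{\sqrt{\kappa'+1}},\qquad\nu=(-u_2,u_1),\qquad v=(u_2,u_1).$$
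Then $Du=\sqrt{\kappa'}\,v$ and $v=u\cos\theta'+\nu\sin\theta'$.

Given $K\subset\mathbb R^q$, consider two agents with
$$\mathcal X_i=u_iK,\qquad\ell_i(x_i)=\tfrac\epsilon2\nu_i^2\|x_i\|^2,\qquad C_{12}=C_{21}=\epsilon\nu_1\nu_2I,\qquad\rho_i=D_{ii}-\epsilon\nu_i^2.$$
Use the orthogonal coordinates $x=u\otimes z+\nu\otimes w$. The potential is $P=\frac\epsilon2\|w\|^2$, so Assumption 1 holds and $X^\star=u\otimes K$. Moreover, $M=(D-\epsilon\nu\nu^\top)\otimes I$. For small $\epsilon>0$, the step sizes are admissible and $\operatorname{cond}(M)\le\kappa$.

Since $M(u\otimes z)=\sqrt{\kappa'}\,v\otimes z$, condition (1) turns (7) into
$$\cos\theta'\,\dot z\in-(v^\top\otimes I)\nabla\phi(u\otimes z)-\mathrm N_K(z).\tag{15}$$
For $r\ge0$, let $\phi_r(x)=\frac{c_+}2\|x\|^2-r\langle x_1,x_2\rangle$. Its Hessian has eigenvalues $c_+\pm r$. Exchanging the two coordinates maps $u$ to $v$, so
$$(v^\top\otimes I)\nabla\phi_r(u\otimes z)=(c_+\cos\theta'-r)z.\tag{16}$$

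*Step 5: sharpness of (8).* There is nothing to prove if $\kappa=1$. Otherwise, take $q=1$, a large interval $K$ centred at $0$, and $\phi=\phi_{c_-}-w\in\mathcal F_{\mu,L}$. Then $x^\star=0$ and $\|\nabla\phi(x^\star)\|=1$. By (15) and (16), the rest point is
$$z^\circ=\frac{\sin\theta'}{c_+\cos\theta'-c_-}=\frac{2s'}{\mu-Ls'^2}.$$
Letting $\kappa'\uparrow\kappa$ completes the proof of (i).

*Step 6: proof of (ii).* Choose $\kappa'<\kappa$ with $Ls'^2>\mu$, and set $r=c_+\cos\theta'$. Then $r<c_-$, so the Hessian of $\phi_r$ has its spectrum in the open interval $(\mu,L)$. Moreover, (16) vanishes.

Let $\zeta$ be a smooth, compactly supported function equal to $1$ near $X^\star$. If $f$ is affine, take $\zeta\equiv1$ instead. Define
$$\phi(x)=\phi_r(x)-\xi\,\zeta(x)\langle w,f(z)\rangle.$$
The last term has a Hessian that is uniformly of order $\xi$, so $\phi\in\mathcal F_{\mu,L}$ for small $\xi>0$. On $X^\star$ we have $w=0$, and hence $\nabla\phi=\nabla\phi_r-\xi\,\nu\otimes f(z)$. Thus (15) becomes
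$$\dot z\in\xi\tan\theta'\,f(z)-\mathrm N_K(z).\qquad∎$$

### F. Proof of Corollary 2

In Step 6 above, let $K$ be the product of $h$ closed unit disks. Let $f$ be linear and block diagonal, with blocks $\begin{bmatrix}1&-\alpha_j\\\alpha_j&1\end{bmatrix}$ and rationally independent $\alpha_1,\dots,\alpha_h$.

On $X^\star$, $\phi$ is a positive multiple of $\|z\|^2$. Its maximizers therefore form the product $\mathcal A$ of the boundary circles. In the $j$-th disk, the flow rotates with angular speed $c\alpha_j$, and a nonzero radius grows exponentially until it reaches $1$. Hence, measuring distances in $\|\cdot\|_M$, the torus $\mathcal A$ attracts
$$U=\{p\in X^\star\mid\operatorname{dist}(p,\mathcal A)\le3R\}$$
for some $R>0$. Choose $S>0$ such that $\Phi_t(U)$ is within $R$ of $\mathcal A$ for $t\ge S$.

There are no multipliers, so Appendix B applies with $\Gamma=M$, $Z=X^\star$ and $p^k=\Pi x^k$. Its constants $g$, $\eta$ and $c_0$ do not depend on the run. Let $x^0$ be close enough to $\mathcal A$, and let $\bar\beta\le1$ be small enough. By Step 1 of Appendix B and (10), we then have $p^0\in U$, $\delta_k\le R$ for all $k$, and a tracking error of at most $R$ on every window of length $S+1$.

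Consequently, $p^k\in U$ implies $p^l\in U$ for the first $l$ with $t_l-t_k\ge S$. Lemma 2(ii) shows that all cluster points lie in $\mathcal A$. By Kronecker's theorem, every forward orbit in $\mathcal A$ is dense in $\mathcal A$. Since the set of cluster points is nonempty and closed, Lemma 2(i) shows that it equals $\mathcal A$. ∎

### G. Proof of Theorem 4

Let $G=\Gamma^{-1}(\nabla\phi,0)$. The optimality conditions of Algorithm 1 read
$$\Gamma\big(\omega^k-\beta_kG(\omega^k)-\omega^{k+1}\big)\in\mathcal T_{\rm e}(\omega^{k+1}).$$
Thus $\omega^{k+1}=\mathcal T_{\rm PPP}\tilde\omega^k$, where $\tilde\omega^k=\omega^k-\beta_kG(\omega^k)$. It follows that $(\tilde\omega^k)$ is a run of (6) with weights $\beta_{k+1}$.

The field $G$ is bounded on the range of $\mathcal T_{\rm PPP}$, so Theorem 1 applies and $\tilde\omega^k-\omega^k\to0$. Inequality (11) now holds with $[\Gamma G]_x=\nabla\phi(x)$. Hence $(x^k)$ tracks $\mathrm{PDS}(X^\star,M,M^{-1}\nabla\phi)$ with these weights, and Lemma 2(iii) gives the claim. If $\phi$ is convex, its stationary points are the solutions of (3), and there is a single stationary value. ∎
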